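# Sample-bounded and exactly unbiased estimation of the effects of intervening variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of the frontdoor formula that stay within the range of the outcomes are usually biased. The bounded estimator that Wen, Sarvet and Stensrud proposed for effects of intervening variables also gives up one robustness guarantee. We determine which of these sacrifices is necessary. When the mediator law is known, we show that $n$ observed individuals contain an exact replicate of a trial with $k$ participants if and only if $n\ge\kappa k$, for an explicit constant $\kappa$. Hence a sample-bounded and exactly unbiased estimator exists if and only if $n\ge\kappa$. For binary outcomes, we then classify the combinations of four standard robustness guarantees under which such an estimator exists. There are exactly two maximal combinations, and they correspond to the guarantees of Fulcher et al. and of Wen et al. The two guarantees that conflict force a worst-case bias of exact order $1/n$. Neither boundedness nor unbiasedness costs asymptotic efficiency.

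## 1. Introduction

The mean outcome in one arm of a randomized trial has two properties at every sample size: it is unbiased, and it lies between the smallest and largest observed outcomes. Observational analyses usually keep only one of them. Inverse probability weighted estimators and their augmented (AIPW) versions are exactly unbiased when the weights are correct, but they can report a negative risk. Normalized and regression-based estimators stay in range at the price of a bias. The choice matters when events are rare, and when many small analyses are pooled, because bias does not average out. Robins et al. (2007) argued that boundedness should take priority when weights are highly variable.

Wen, Sarvet and Stensrud (2023) faced this choice for effects of an *intervening* variable, a modifiable copy of an exposure that may itself be impossible to modify. They identified these effects by the frontdoor formula, using conditions on a future trial that randomizes the intervening variable. They also proposed a bounded estimator that is consistent in three misspecification scenarios. Unlike the AIPW estimator of Fulcher et al. (2020), it carries no guarantee when only the mediator model is correct. The authors describe a trade-off between robustness and sample-boundedness.

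In this article we ask whether that trade-off is real. Consistency cannot settle the matter, since a consistent estimator can always be truncated. We therefore work in finite samples: *under which misspecification scenarios can an estimator of the frontdoor formula be both sample-bounded and exactly unbiased?*

We show that unbiasedness need not be sacrificed. With a known mediator law, the future trial can be found inside the observational sample, and we give its largest possible size. Robustness, however, must be traded. A bounded estimator can satisfy the guarantee of Fulcher et al. exactly, or that of Wen et al., but not both.

### 1.1 Related approaches

Bounded doubly robust estimators were developed by Robins et al. (2007), Tan (2010) and Gruber and van der Laan (2010). For the frontdoor formula, they were developed by Wen et al. (2023) and Guo, Benkeser and Nabi (2023). The robustness guarantees in these works are asymptotic. Rejection sampling gives exact draws from a reweighted law, but their number is random and can be zero. Thams et al. (2023) studied resampling a fixed number of individuals, with asymptotic guarantees.

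Two special cases of our selection result are known in other forms. Selecting one individual is the problem of reduced-form auctions (Border, 1991; Hart and Reny, 2015), which also arises in speculative decoding (Hu et al., 2025). For a binary mediator and a single stratum, the result follows from the stochastic ordering of binomial laws (Proschan and Sethuraman, 1976; Klenke and Mattner, 2010). We have not seen the general case before. Its proof uses the comparison of experiments of Blackwell (1953) and the exponential autoregression of Gaver and Lewis (1980).

Our results also relate to range-preserving unbiased estimation (Hoeffding, 1984; Keane and O'Brien, 1994; Jacob and Thiery, 2015). We pass from a positive polynomial to a nonnegative estimator using the idea behind Pólya's (1928) theorem. The additional difficulty here is that unbiasedness is required on a union of models that reaches the boundary of the parameter space.

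**Example 1** (Chronic pain and opioid use; Inoue et al., 2022; Wen et al., 2023). The exposure is chronic pain, the mediator is opioid use and the outcome is death. The intervening variable is the doctor's perception of the patient's pain. The estimand is the risk of death if doctors prescribed as though no patient had chronic pain. Death is rare, so boundedness is a practical concern. In the rare-outcome simulation of Wen et al., up to 90 of 1000 AIPW estimates were negative.

Section 2 describes the data structure. Section 3 gives the largest trial contained in an observational sample. Section 4 presents the new estimators and the classification. Section 5 returns to Example 1, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Observed and trial data structure

We observe $n$ iid copies of $O=(L,A,M,Y)$ with law $P$. The exposure $A$ takes the values $a^\dagger$ and $a^\circ$, with indicators $I^\dagger$ and $I^\circ$. The covariates $L$ and the mediator $M$ have finitely many levels, and $M$ has at least two. The outcome $Y$ has finite variance and ranges over a given set of at least two real numbers. We write $\mathbb P_n$ for the empirical law.

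**Assumption 1** (Positivity). $P(L=l,A=a,M=m)>0$ for all $l,a,m$.

Let $f(m\mid a,l)$ denote the mediator law, and define
$$
\pi(l)=P(A=a^\circ\mid L=l),\qquad w(m,l)=\frac{f(m\mid a^\dagger,l)}{f(m\mid a^\circ,l)},
$$
$$
b(m,l)=E(Y\mid M=m,L=l,A=a^\circ),\qquad h(l)=\sum_m b(m,l)f(m\mid a^\dagger,l).
$$

Let $G$ be a trial in the same population that sets the intervening variable $A_M$ to $a'$ with known probability $g(a'\mid a,l)$. Under the determinism, consistency and dismissible component conditions of Wen et al., a trial record has law
$$
Q_P(l,a,a',m,dy)=P(l,a)\,g(a'\mid a,l)\,f(m\mid a',l)\,P(dy\mid l,a,m). \tag{1}
$$
This is the only consequence of those conditions that we use. In the one-arm trial that assigns $a^\dagger$ to everyone, the mean outcome is the frontdoor formula
$$
\Psi=E\{I^\dagger Y+I^\circ h(L)\}=E(WY),\qquad W=I^\dagger+I^\circ w(M,L). \tag{2}
$$

**Definition 1** (Sample-boundedness). An estimator $\hat\Psi$ is *sample-bounded* if $\min_iY_i\le\hat\Psi\le\max_iY_i$ in every sample. It is *unbiased on* a set of laws if $E_P\hat\Psi=\Psi(P)$ for every $P$ in that set.

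## 3. Exact replicates of the trial on the intervening variable

We begin with the scenario that separates the two existing estimators.

**Assumption 2** (Known mediator law). $P$ belongs to the set $\mathcal M_0$ of laws that satisfy Assumption 1 and have $f=\tilde f$, for a given $\tilde f$.

The law of $(L,A)$ and the conditional law of $Y$ are unrestricted. Let $q(m\mid a,l)=\sum_{a'}g(a'\mid a,l)f(m\mid a',l)$ be the mediator law in the trial, and put
$$
\kappa=\max_{a,l,T}\ \frac{\log q(T\mid a,l)}{\log f(T\mid a,l)}, \tag{3}
$$
where $T$ ranges over the nonempty proper sets of mediator levels. Then $1\le\kappa<\infty$.

**Theorem 1.** *For positive integers $n$ and $k$, the following are equivalent.*

1. *$n\ge\kappa k$.*
2. *There is a randomized rule that, without looking at the outcomes, selects $k$ distinct individuals and labels each with a value of $A_M$, so that the resulting records are iid from $Q_P$ for every $P\in\mathcal M_0$.*
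3. *There is a Markov kernel that maps $P^n$ to $Q_P^k$ for every $P\in\mathcal M_0$.*

Thus the observational study is at least as informative as the trial, in Blackwell's sense, exactly when $n\ge\kappa k$. Any test or confidence interval designed for the trial can be applied to the selected individuals with unchanged operating characteristics. Statement 3 allows records to be fabricated, and this does not add a single participant.

Necessity has a simple explanation. Suppose that events occur only at mediator levels outside $T$. Then the study must be at least as likely as the trial to contain such a level. The content of the theorem is that this is the only obstruction.

The selection rule gives each individual an exponential clock. Write $\mathrm{Exp}(\rho)$ for the exponential law with rate $\rho=n/k$. Lemma 1 in Appendix A provides conditional laws $\nu_{a,l}(m\mid x)$ that turn an $\mathrm{Exp}(1)$ variable into a draw from $f(\cdot\mid a,l)$, and an $\mathrm{Exp}(\rho)$ variable into a draw from $q(\cdot\mid a,l)$.

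> **Algorithm 1** (Selection of an exact trial)
>
> 1. Independently for each $i$, draw a clock $X_i$ from the density $\nu_{A_i,L_i}(M_i\mid x)\,e^{-x}/f(M_i\mid A_i,L_i)$ on $x>0$.
> 2. For $j=k,k-1,\dots,1$, enrol the remaining individual with the smallest current clock, $x_{\min}$. Replace each remaining clock $x$ by $(1-1/j)(x-x_{\min})+B\xi$, using fresh independent variables $B\sim\mathrm{Bernoulli}(1/j)$ and $\xi\sim\mathrm{Exp}(1)$ each time.
> 3. List the enrolled individuals in uniformly random order.
> 4. Label each with $A_M=a'$ with probability $g(a'\mid A,L)f(M\mid a',L)/q(M\mid A,L)$.

## 4. New estimators that are sample-bounded and unbiased

### 4.1 Estimators under a known mediator law

For the one-arm trial, (3) becomes
$$
\kappa^\dagger=\max_{l,T}\ \frac{\log f(T\mid a^\dagger,l)}{\log f(T\mid a^\circ,l)}.
$$

**Theorem 2.** *A sample-bounded estimator that is unbiased on $\mathcal M_0$ exists if and only if $n\ge\kappa^\dagger$. It can be taken to be $\sum_i\omega_iY_i$, with weights that are nonnegative, sum to one and do not depend on the outcomes. These estimators can be chosen so that, as $n\to\infty$, they attain the semiparametric efficiency bound of $\mathcal M_0$ at every law in $\mathcal M_0$.*

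The theorem applies to any estimand identified by (2), including the counterfactual mean in the population intervention indirect effect of Fulcher et al. It has no counterpart for the covariate-adjustment formula for $E(Y^a)$, even with a known propensity score. With positive probability nobody receives treatment $a$, and on such samples an unbiased estimator with values in $[0,1]$ would have to equal both 0 and 1. The frontdoor formula escapes this problem because every individual has positive weight in (2).

### 4.2 Robustness against model misspecification

From now on $Y$ is binary. We treat the working functions as fixed, as they are after conditioning on an independent training sample.

**Assumption 3** (Working functions). The functions $\tilde f,\tilde w,\tilde\pi,\tilde b,\tilde h$ are those of a law $\tilde P$ satisfying Assumption 1. For some $\epsilon>0$, we have $\tilde\pi,\tilde b,\tilde h\in[\epsilon,1-\epsilon]$ and $\tilde w\in[\epsilon,1/\epsilon]$.

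Among laws satisfying Assumption 1, consider four scenarios:
$$
\mathcal M_0:\ f=\tilde f,\qquad \mathcal M_1:\ (w,\pi)=(\tilde w,\tilde\pi),\qquad \mathcal M_2:\ (b,h)=(\tilde b,\tilde h),\qquad \mathcal M_3:\ (b,\pi)=(\tilde b,\tilde\pi).
$$
The guarantee of Fulcher et al. covers $\mathcal M_0\cup\mathcal M_3$. That of Wen et al. covers $\mathcal M_1\cup\mathcal M_2\cup\mathcal M_3$, where $w$ is obtained either from $f$ or from $P(A\mid M,L)$ and $\pi$.

Let $o=\pi/(1-\pi)$ and $\tilde o=\tilde\pi/(1-\tilde\pi)$. The AIPW estimator is $\Phi(\mathbb P_n)$, where
$$
\Phi(P)=E\{I^\dagger Y+I^\circ\tilde h+I^\dagger\tilde o(\tilde b-\tilde h)+I^\circ\tilde w(Y-\tilde b)\}.
$$
Since $E\{I^\circ w\,\zeta(M,L)\}=E\{I^\dagger o\,\zeta(M,L)\}$ for every function $\zeta$,
$$
\Phi-\Psi=E\{I^\circ(\tilde w-w)(b-\tilde b)\}+E\{I^\dagger(\tilde o-o)(\tilde b-\tilde h)\}. \tag{4}
$$
The AIPW estimator is therefore unbiased in all four scenarios. A bounded estimator must give one up.

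**Theorem 3.** *Suppose that Assumption 3 holds.*

*(a) If $\mathcal J\subseteq\{0,1,2,3\}$ does not contain both 0 and 2, then for every $n\ge n_0$ there is a sample-bounded estimator that is unbiased on $\bigcup_{j\in\mathcal J}\mathcal M_j$. Here $n_0$ is bounded by a polynomial in $1/\epsilon$ and does not otherwise depend on the numbers of levels of $L$ and $M$.*

*(b) Exclude the case in which both $\tilde w\equiv1$ and $\tilde b\equiv\tilde h$. Then there are constants $c,C>0$, depending on $\tilde P$, such that for every $n$,*
$$
\frac cn\ \le\ \inf_{\hat\Psi\ \text{sample-bounded}}\ \ \sup_{P\in\mathcal M_0\cup\mathcal M_2}\big|E_P\hat\Psi-\Psi(P)\big|\ \le\ \frac Cn .
$$
*The lower bound holds for all estimators with values in $[0,1]$. No such estimator is unbiased even on the intersection of $\mathcal M_0\cup\mathcal M_2$ with a neighbourhood of $\tilde P$.*

The maximal attainable sets are thus $\{0,1,3\}$ and $\{1,2,3\}$. The second is the guarantee of Wen et al. The first contains that of Fulcher et al., and coincides with it when $\mathcal M_1$ is defined through the mediator model.

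To see the conflict, suppose that nobody with $A=a^\dagger$ has the event, and consider samples with a single individual at $A=a^\circ$. Nonnegativity and unbiasedness on $\mathcal M_0$ force the estimate to be 0 if this individual has no event, and $\tilde w/n$ on average otherwise. Unbiasedness on $\mathcal M_2$ requires an overall average of $\tilde h/n$, whatever this individual's mediator value. Together these require $\tilde w\tilde b=\tilde h$. Scenarios $\mathcal M_1$ and $\mathcal M_3$ fix $\pi$, so they do not contain the laws with very rare $a^\circ$ that isolate these samples.

The estimator in (a) is built from products of means. Let $y=E(Y)$ and
$$
\alpha_0=\beta_0=I^\dagger+I^\circ\tilde w,\qquad \alpha_2=I^\dagger+I^\circ\frac{\tilde h}{\tilde b},\qquad \beta_2=I^\dagger+I^\circ\frac{1-\tilde h}{1-\tilde b}.
$$
For $j=0,2$, define
$$
u_j=E(\alpha_jY),\qquad v_j=E\{\beta_j(1-Y)\},\qquad \Gamma_j=u_j(1-y)-v_jy .
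$$
Finally, let
$$
H=\Phi-y,\qquad \tau=E\Big(\frac{I^\circ}{\tilde\pi}\Big),\qquad \lambda=E\Big(\frac{I^\circ Y}{\tilde\pi\tilde b}\Big)\,E\Big\{\frac{I^\circ(1-Y)}{\tilde\pi(1-\tilde b)}\Big\}.
$$

> **Algorithm 2** (Sample-bounded, exactly multiply robust estimator)
>
> 1. Set $t=1$ for the scenarios $\{0,1,3\}$, or $t=\tau^2$ for the scenarios $\{1,2,3\}$.
> 2. Form $\Gamma=(1-t)\Gamma_2+(t-\lambda)\Gamma_0+\lambda H$.
> 3. Form $F=y+(1-r)^K\Gamma$, with the polynomial $r$ and the integer $K$ given in Appendix C.
> 4. Report the U-statistic that is unbiased for $F$.

Step 2 gives a functional that equals $\Psi-y$ in the chosen scenarios and vanishes whenever the outcome is constant. Step 3 shrinks it away from those scenarios and changes nothing on them.

Estimated working functions are never exactly correct. Let $\Delta_w,\Delta_\pi,\Delta_b,\Delta_h$ be their errors in $L_2(P)$, and put
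$$
R=\Delta_\pi\Delta_h+\Delta_\pi\Delta_b+\Delta_w\Delta_b .
$$
This is the remainder in the rate condition of Wen et al., written in terms of $w$.

**Theorem 4** (Bias and weak convergence). *Suppose that $\epsilon\le\pi\le1-\epsilon$, that $w\le1/\epsilon$, and that the working functions satisfy the bounds in Assumption 3. Let $\hat\Psi$ be given by Algorithm 2 with $t=\tau^2$. Then $|E\hat\Psi-\Psi|\le CR$ for every $n\ge n_0$, with $C$ depending only on $\epsilon$.*

*If the working functions are fitted on an independent sample, all four errors are $o_p(1)$ and $R=o_p(n^{-1/2})$, then $\sqrt n(\hat\Psi-\Psi)$ converges in law to a centred normal variable whose variance is the nonparametric efficiency bound.*

The bias bound has no additional term in $n$. Theorem 4 does not require the working functions to come from a single law.

## 5. Illustration

The sample analysed by Wen et al. has 12,037 individuals. For illustration only, suppose it were known that opioid use has probability 0.17 with chronic pain and 0.03 without, at every level of $L$.

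For the policy in Example 1, $\kappa^\dagger=\log0.03/\log0.17\approx1.98$. Two individuals then suffice for a sample-bounded unbiased estimator. One choice gives them the weights $(1+W_1-W_2)/2$ and $(1+W_2-W_1)/2$. These are nonnegative because $0.176<W<1.169$, and they give an unbiased estimator because $E(W)=1$. The full sample contains an exact one-arm trial with 6,082 participants.

In a trial that randomizes the doctor's perception in a 1:1 ratio, opioid use has probability 0.10. Then $\kappa=\log0.90/\log0.97\approx3.46$. The sample contains an exact replicate of this trial with 3,479 participants, and no procedure can produce one with 3,480.

## 6. Discussion

We have shown that boundedness, exact unbiasedness and efficiency are compatible for the frontdoor formula. The trade-off with robustness described by Wen et al. is nevertheless real. It is of second order, and among the four scenarios it arises only from the pair $\mathcal M_0$ and $\mathcal M_2$.

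Our results have three limitations. First, exact unbiasedness refers to working functions that are correct as functions. A correctly specified model with estimated coefficients is covered by Theorem 4 instead. Second, the threshold in Theorem 2 is sharp and can be very small, but the value of $n_0$ from our proof is large. Algorithm 2 establishes what is attainable, and we make no claim about its performance at practical sample sizes. Third, Algorithm 1 reproduces the trial under the dismissible component conditions and cannot test them. The sharp value of $n_0$ and extensions to time-varying intervening variables remain open.

## Appendix A. Proof of Theorem 1

The first lemma is an instance of Blackwell's theorem. We include its short proof.

**Lemma 1.** *Let $f>0$ and $q$ be laws on a finite set, let $\rho\ge1$, and suppose that $q(T)\ge f(T)^\rho$ for all $T$. Then some Markov kernel $\nu(m\mid x)$ maps $\mathrm{Exp}(1)$ to $f$ and $\mathrm{Exp}(\rho)$ to $q$.*

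*Proof.* Under $\mathrm{Exp}(1)$, the likelihood ratio of $\mathrm{Exp}(\rho)$ is distributed as $\Lambda=\rho U^{\rho-1}$, with $U$ uniform on $(0,1)$. The pairs of laws produced by kernels form a convex set, which is compact by weak-$*$ compactness of the set of kernels.

If $(f,q)$ is outside this set, separation gives numbers $c_m,c'_m$ such that, with $\phi(z)=\max_m(c_m+c'_mz)$,
$$
E\phi(\Lambda)<\sum_m\{c_mf(m)+c'_mq(m)\}\le\sum_mf(m)\,\phi\{q(m)/f(m)\}. \tag{5}
$$
On the other hand, for every real $s$,
$$
\sum_mf(m)\{s-q(m)/f(m)\}_+=\max_T\{sf(T)-q(T)\}\le\max_{0\le u\le1}(su-u^\rho)=E(s-\Lambda)_+ .
$$
Both likelihood ratios have mean one, and $\phi$ is an affine function plus a nonnegative combination of functions $z\mapsto(s-z)_+$. This contradicts (5). ∎

**Lemma 2.** *Let $1\le k\le n$ and let $X_1,\dots,X_n$ be iid $\mathrm{Exp}(1)$. After Steps 2 and 3 of Algorithm 1, the original clocks of the enrolled individuals are iid $\mathrm{Exp}(n/k)$.*

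*Proof.* We use induction on $k$. The smallest clock $X_{\min}$ is $\mathrm{Exp}(n)$, which settles the case $k=1$.

Let $k\ge2$ and $\theta=1-1/k$. By lack of memory, the $n-1$ excesses $V_i=X_i-X_{\min}$ are iid $\mathrm{Exp}(1)$, independently of $X_{\min}$ and its index. The updated clocks are $X'_i=\theta V_i+B_i\xi_i$. We claim that
$$
(V_i,X'_i)\ \overset{d}{=}\ \big(\min(X'/\theta,D),\,X'\big), \tag{6}
$$
where $X'\sim\mathrm{Exp}(1)$ and $D\sim\mathrm{Exp}(1/k)$ are independent.

Indeed, $X'/\theta$ is $\mathrm{Exp}(\theta)$. The minimum in (6) is therefore $\mathrm{Exp}(1)$, and independently of its value it is attained by $D$ with probability $1/k$. In that case $X'$ exceeds $\theta$ times the minimum by an independent $\mathrm{Exp}(1)$ variable. Otherwise $X'$ equals $\theta$ times the minimum. This proves (6).

We may therefore take $V_i=\min(X'_i/\theta,D_i)$, with all the $X'_i$ and $D_i$ independent. The remaining rounds are the algorithm for $(n-1,k-1)$, applied to the $X'_i$. By induction, the selected $X'_i$, in random order, are iid with rate $(n-1)/(k-1)$. The selection does not use the $D_i$. Hence the selected $V_i$ are iid exponential with rate
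$$
\theta\,\frac{n-1}{k-1}+\frac1k=\frac nk ,
$$
and they are independent of $X_{\min}\sim\mathrm{Exp}(n)$. This is exactly the joint law of the minimum and the excesses of $k$ iid $\mathrm{Exp}(n/k)$ variables. ∎

*Proof of Theorem 1.* Suppose that statement 1 holds. Then $q(T\mid a,l)\ge f(T\mid a,l)^{n/k}$ for all $a,l,T$, so Lemma 1 gives the kernels $\nu_{a,l}$. After Step 1, each pair $(X_i,O_i)$ has law
$$
e^{-x}dx\times P(l,a)\,\nu_{a,l}(m\mid x)\,P(dy\mid l,a,m). \tag{7}
$$
The selection depends only on the clocks and on independent randomization. Given the clocks and the selection, the records are therefore independent, each distributed as the second factor in (7). By Lemma 2, the selected records are iid from $P(l,a)q(m\mid a,l)P(dy\mid l,a,m)$. Step 4 turns this law into (1). Thus statement 1 implies statement 2, which clearly implies statement 3.

Suppose that statement 3 holds, and fix $T$. After rescaling, $Y$ can take the values 0 and 1. Take $P_0,P_1\in\mathcal M_0$ with the same law of $(L,A,M)$, where $Y=0$ under $P_0$ and $Y=I(M\notin T)$ under $P_1$.

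The total variation distance between $P_0^n$ and $P_1^n$ is $1-P_0(M\in T)^n$. That between the two laws of the trial is $1-Q_{P_0}(M\in T)^k$. A kernel cannot increase this distance, so
$$
Q_{P_0}(M\in T)^k\ge P_0(M\in T)^n. \tag{8}
$$
Letting the law of $(A,L)$ tend to a point mass gives $q(T\mid a,l)^k\ge f(T\mid a,l)^n$ for all $a,l,T$. This is statement 1. ∎

## Appendix B. Proof of Theorem 2

*Necessity.* Under the law $P_1$ above, a sample-bounded estimator is 0 when all $M_i\in T$ and at most 1 otherwise. Unbiasedness then gives (8) with $k=1$, so $n\ge\kappa^\dagger$.

*Sufficiency.* Write $Z=(A,L)$, $\mu(z,m)=E(Y\mid z,m)$ and $\eta(z)=\sum_mq(m\mid z)\mu(z,m)$, so that $\Psi=E\eta(Z)$. Run Algorithm 1 with $k=1$, and let $\omega_i$ be the probability that $i$ is selected given the data. These weights are nonnegative, sum to one and do not involve the outcomes.

By (7), the clocks are independent of $Z_1,\dots,Z_n$. The index of the smallest clock is uniform, and it is independent of the value of that clock, which is $\mathrm{Exp}(n)$. Hence
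$$
E\Big(\sum_i\omega_iY_i\ \Big|\ Z_1,\dots,Z_n\Big)=\frac1n\sum_i\eta(Z_i). \tag{9}
$$

*Efficiency.* We correct a post-stratified mean for empty cells; see Doss et al. (1979) for a related correction. Consider a stratum $Z=z$ with $N$ members, and condition on $Z_1,\dots,Z_n$. Let $\hat f$ be the empirical mediator law in the stratum, and let $\mathcal E$ be the event that some level is absent from it.

On $\mathcal E$, weight the members equally. Otherwise, divide the weight
$$
q'(m)=\frac{q(m\mid z)-E\{\hat f(m)I_{\mathcal E}\}}{1-P(\mathcal E)}
$$
equally among the members with $M=m$. The $q'(m)$ are known and sum to one, and the expected weight on level $m$ is exactly $q(m\mid z)$. Moreover, $P(\mathcal E)$ decays exponentially in $N$. So $q'-q$ is exponentially small, and $q'\ge0$ once $N$ exceeds a known constant.

If every stratum exceeds this size, use these weights multiplied by $N/n$. Otherwise use the weights from Algorithm 1. The choice depends only on $Z_1,\dots,Z_n$, and both options satisfy (9), so the estimator is unbiased.

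Up to $o_p(n^{-1/2})$, it equals $\sum_z\mathbb P_n(Z=z)\sum_mq(m\mid z)\bar Y_{z,m}$, where $\bar Y_{z,m}$ is a cell mean. By the delta method, its influence function is $W\{Y-\mu(Z,M)\}+\eta(Z)-\Psi$. This is the sum of a score for the law of $Y$ given $(Z,M)$ and a score for the law of $Z$. It lies in the tangent space of $\mathcal M_0$ and is therefore efficient. ∎

## Appendix C. Proof of Theorem 3(a)

In this appendix, functionals are defined on all laws, including empirical ones. A functional has *kernel* $\phi$ of *degree* $d$ if it equals $E\phi(O_1,\dots,O_d)$. A product of functionals has as a kernel the product of their kernels on disjoint arguments. Let $U_n(\phi)$ be the average of $\phi$ over ordered tuples of distinct individuals, and write $\bar y=1-y$.

**Lemma 3.** *Let $\Gamma$ have a kernel bounded in absolute value by $C_0Y_1(1-Y_2)$, where $C_0\ge1$. Let $r$ be nonnegative at every law and have a kernel bounded in absolute value by 1. Let both degrees be at most $d$. Suppose that, for some $\delta>0$ and $0<c\le1/2$, every law with $r\le\delta$ satisfies*
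$$
y+\Gamma\ge cy,\qquad \bar y-\Gamma\ge c\bar y. \tag{10}
$$
*Put $K=\lceil\delta^{-1}\log(2C_0)\rceil$, $F=y+(1-r)^K\Gamma$ and $n_0=eC_0(d^2K^2+d)^2/c$. For $n\ge n_0$, the U-statistic for $F$ is sample-bounded and lies within $n_0/n$ of $F(\mathbb P_n)$.*

*Proof.* First, $(1-r)^K\Gamma$ satisfies (10) at every law. If $r\le\delta$, this holds because (10) defines an interval containing 0. If $r>\delta$, then $|(1-r)^K\Gamma|\le e^{-K\delta}C_0y\bar y\le y\bar y/2$.

Next, we compare U-statistics with plug-in values. A plug-in value averages the kernel over all tuples. For a kernel of degree $p$, the fraction of tuples with a repeated index is at most $p^2/(2n)$. Each coordinate is uniform among tuples with repeats, and also among tuples without them. So $U_n(\phi)$ differs from the plug-in value by at most
$$
\frac{p^2}{n}\quad\text{if }|\phi|\le1,\qquad\qquad \frac{Cp^2}{n}\min(\bar Y,1-\bar Y)\quad\text{if }|\phi|\le CY_1(1-Y_2), \tag{11}
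$$
where $\bar Y$ is the sample mean.

By the first bound and $r\ge0$, the U-statistic for $r$ on $d^2K$ observations lies in $[-1/K,1]$. Thus $1-r$ has a kernel of degree $d^2K$ with values in $[0,1+1/K]$. It follows that $(1-r)^K\Gamma$ has a kernel $\phi$ of degree at most $d^2K^2+d$ with $|\phi|\le eC_0Y_1(1-Y_2)$.

The estimator is $\bar Y+U_n(\phi)$. By (10) at $\mathbb P_n$ and the second bound in (11), it lies in $[0,1]$ for $n\ge n_0$, and it is within $n_0/n$ of $F(\mathbb P_n)$. It equals $\bar Y$ when all outcomes agree, so it is sample-bounded. ∎

*Proof of Theorem 3(a).* Below, $C$ denotes constants bounded by polynomials in $1/\epsilon$. The functional $\Gamma_j$ has kernel $Y_1(1-Y_2)\{\alpha_j(O_1)-\beta_j(O_2)\}$, and the kernel of $\lambda$ also has the factor $Y_1(1-Y_2)$. Hence $\Gamma_0,\Gamma_2,\lambda$ and $\Gamma$ have kernels bounded by $CY_1(1-Y_2)$. In particular, each is at most $Cy\bar y$ in absolute value.

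Define
$$
u_3=E\{I^\dagger(Y+\tilde o\tilde b)\},\qquad v_3=E[I^\dagger\{1-Y+\tilde o(1-\tilde b)\}],\qquad \tau'=E\{I^\dagger/(1-\tilde\pi)\},
$$
and three vectors of functionals:
$$
\begin{aligned}
S_1&=(1-t,\ \ H-\Gamma_0,\ \ 1-u_0-v_0),\\
S_2&=(t-\lambda,\ \ H-\Gamma_2,\ \ 1-u_2-v_2),\\
S_3&=(1-\tau',\ \ y+\Gamma-u_3,\ \ \bar y-\Gamma-v_3).
\end{aligned}
$$
Let $r=|S_1|^2|S_2|^2|S_3|^2/C_1$, where $C_1\le C$ is chosen so that the kernel of $r$ is bounded by 1. The degrees of $r$ and $\Gamma$ are absolute constants. We use the identities
$$
y+\Gamma_j=u_j+y(1-u_j-v_j),\qquad \bar y-\Gamma_j=v_j+\bar y(1-u_j-v_j)\qquad(j=0,2), \tag{12}
$$
$$
\Gamma-\Gamma_0=(1-t)(\Gamma_2-\Gamma_0)+\lambda(H-\Gamma_0),\qquad \Gamma-\Gamma_2=(t-\lambda)(\Gamma_0-\Gamma_2)+\lambda(H-\Gamma_2). \tag{13}
$$

*Unbiasedness.* By (4), $H=\Psi-y$ in all four scenarios.

- On $\mathcal M_0\cup\mathcal M_1$, we have $u_0=\Psi$ and $v_0=1-\Psi$, so $\Gamma_0=H$. On $\mathcal M_1$ we also have $\tau=1$. Thus $S_1=0$ and $\Gamma=H$ on $\mathcal M_1$ for either choice of $t$, and on $\mathcal M_0$ for $t=1$.
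- On $\mathcal M_2$, we have $u_2=\Psi$, $v_2=1-\Psi$ and $\lambda=\tau^2$. Thus $S_2=0$ and $\Gamma=H$ for $t=\tau^2$.
- On $\mathcal M_3$, we have $\tau=\tau'=\lambda=1$, $u_3=\Psi$ and $v_3=1-\Psi$. Thus $\Gamma=H$ and $S_3=0$ for either choice of $t$.

Therefore $r=0$ and $F=\Psi$ in each chosen scenario.

*Boundedness.* Let $\delta=\delta_0^6/C_1$. At any law with $r\le\delta$, at least one of the three vectors has norm at most $\delta_0$.

If $|S_1|\le\delta_0$, then (13) gives $|\Gamma-\Gamma_0|\le C\delta_0y\bar y$. Since $u_0\ge\epsilon y$ and $v_0\ge\epsilon\bar y$, (12) gives (10) with constant $\epsilon-C\delta_0$. If $|S_2|\le\delta_0$, the same argument applies with $\Gamma_2$.

If $|S_3|\le\delta_0$, we use $u_3,v_3\ge\epsilon^2\tau'$. Both $y+\Gamma$ and $\bar y-\Gamma$ are then at least $\epsilon^2(1-\delta_0)-\delta_0$.

So (10) holds with $c=\epsilon^2/2$, for some $\delta_0$ whose reciprocal is polynomial in $1/\epsilon$. Lemma 3 supplies $K$ and $n_0$. Finally, every $\mathcal J$ in the statement is contained in $\{0,1,3\}$ or in $\{1,2,3\}$. ∎

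## Appendix D. Proof of Theorem 3(b)

*Lower bound.* If $\tilde w\tilde b\equiv\tilde h$ and $\tilde w(1-\tilde b)\equiv1-\tilde h$, we are in the excluded case. Replacing $Y$ by $1-Y$ if necessary, we may therefore fix $(m_*,l)$ at which $D=|\tilde w\tilde b-\tilde h|>0$. Let $\tilde\sigma$ be the law of $(M,Y)$ given $A=a^\circ$ and $L=l$ under $\tilde P$. Let $\gamma>0$ be its smallest mass. Note that $D\le1/\gamma$.

The sets $\mathcal M_0$ and $\mathcal M_2$ are convex. On them, $\Psi$ equals the linear functionals $E(\alpha_0Y)$ and $E(I^\dagger Y+I^\circ\tilde h)$, respectively. Let $\hat\Psi\in[0,1]$ have absolute bias at most $B$ on their union. Its mean is a polynomial in $P$, so this bound extends to the closure of each set. By averaging over permutations, we may assume that $\hat\Psi$ is symmetric in the individuals.

Define a law $P_{s,\sigma}$ as follows. Set $L=l$ and $P(A=a^\circ)=s/(n+s)$. Given $A=a^\dagger$, let $M\sim\tilde f(\cdot\mid a^\dagger,l)$ and $Y=0$. Given $A=a^\circ$, let $(M,Y)\sim\sigma$. Call $\sigma$ *admissible* in either of the following two cases, in which membership in the closure is seen by mixing with $\tilde P$.

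- The law of $M$ under $\sigma$ is $\tilde f(\cdot\mid a^\circ,l)$. Then $P_{s,\sigma}$ is in the closure of $\mathcal M_0$, and we put $\psi(\sigma)=E_\sigma(\tilde wY)$.
- $E_\sigma(Y\mid M)=\tilde b(M,l)$. Then $P_{s,\sigma}$ is in the closure of $\mathcal M_2$, and we put $\psi(\sigma)=\tilde h(l)$.

In both cases the target is $s\psi(\sigma)/(n+s)$, and $0\le\psi(\sigma)\le1$.

Let $\chi_j\ge0$ be the conditional mean of $\hat\Psi$ given that exactly the first $j$ individuals have $A=a^\circ$, as a function of their values of $(M,Y)$. It does not depend on $(s,\sigma)$, and
$$
(1+s/n)^nE_{s,\sigma}\hat\Psi=\sum_{j=0}^n\binom nj\Big(\frac sn\Big)^j\int\chi_j\,d\sigma^j. \tag{14}
$$
Taking $s=0$ gives $\chi_0\le B$. At $(s,\sigma)=(1,\tilde\sigma)$, the sum is at most $e(1/n+B)$. All its terms are nonnegative, and every $\sigma$ satisfies $\sigma\le\tilde\sigma/\gamma$. So for $0<s\le\gamma$, the terms with $j\ge2$ total at most $(s/\gamma)^2e(1/n+B)$.

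We may assume that $nB\le1$. Write $\chi=n\chi_1$, and solve (14) for the term $j=1$. For admissible $\sigma$,
$$
\Big|\int\chi\,d\sigma-\psi(\sigma)\Big|\le(e^s-1)+\frac{(e+1)nB}{s}+\frac{2es}{\gamma^2}\le\frac{8s}{\gamma^2}+\frac{4nB}{s}=:z .
$$
We apply this to three admissible laws, evaluating the working functions at $(m_*,l)$.

1. With $M\sim\tilde f(\cdot\mid a^\circ,l)$ and $Y=0$, we get $\sum_m\tilde f(m\mid a^\circ,l)\chi(m,0)\le z$. Hence $0\le\chi(m_*,0)\le z/\gamma$.
2. With the same law of $M$ and $Y=I(M=m_*)$, we then get $|\chi(m_*,1)-\tilde w|\le2z/\gamma$.
3. With $M=m_*$ and $Y\sim\mathrm{Bernoulli}(\tilde b)$, we get $|\tilde b\chi(m_*,1)+(1-\tilde b)\chi(m_*,0)-\tilde h|\le z$.

Together these give $D\le3z/\gamma$. Choosing $s=\gamma^3D/48\le\gamma$ yields
$$
B\ge\frac{\gamma^4D^2}{1152\,n}.
$$

*Local statement.* The bias is a polynomial along any segment from $\tilde P$ within $\mathcal M_0$ or within $\mathcal M_2$. If it vanished near $\tilde P$, it would vanish on both sets, contradicting the lower bound.

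*Upper bound.* We first estimate $\psi^\circ=E\{h(L)\mid A=a^\circ\}$ from the individuals with $A=a^\circ$. In this paragraph and the next, all means are conditional on $A=a^\circ$, including those defining $y,u_0,v_0$ and $\Gamma_0$. Redefine
$$
H=E\{\tilde w(Y-\tilde b)+\tilde h\}-y,\qquad \lambda=E\Big(\frac Y{\tilde b}\Big)E\Big(\frac{1-Y}{1-\tilde b}\Big),\qquad \Gamma=\Gamma_0+\lambda(H-\Gamma_0).
$$
Let $S=(H-\Gamma_0,\ 1-u_0-v_0)$ and $S'=y+\Gamma-E\tilde h$. On $\mathcal M_0$ we have $S=0$. On $\mathcal M_2$ we have $\lambda=1$ and $S'=0$. In both cases $y+\Gamma=\psi^\circ$.

If $|S|$ is small, (10) follows from (12) as before. If $|S'|$ is small, it follows from $\epsilon\le\tilde h\le1-\epsilon$. Apply Lemma 3 with $r$ proportional to $|S|^2|S'|^2$. It gives a sample-bounded estimator $\hat\psi^\circ$ that is conditionally unbiased whenever the group has at least $n_0$ members. For smaller nonempty groups, let $\hat\psi^\circ$ be the group mean.

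The estimator $\mathbb P_n(I^\dagger Y+I^\circ\hat\psi^\circ)$ is then sample-bounded, and its absolute bias on $\mathcal M_0\cup\mathcal M_2$ is at most $n_0/n$. ∎

## Appendix E. Proof of Theorem 4

We use the notation of Appendix C with $t=\tau^2$. The boundedness argument there uses only the bounds in Assumption 3. Constants depend only on $\epsilon$, and all four errors are bounded by such a constant.

In the second term of (4), we may replace $\tilde b-\tilde h$ by $(\tilde b-b)-(\tilde h-h)$. The Cauchy–Schwarz inequality then gives $|\Phi-\Psi|\le CR$. Note that $R\le C\min(\Delta_w+\Delta_\pi,\ \Delta_b+\Delta_h,\ \Delta_b+\Delta_\pi)$.

From the definitions, the distance from $(u_j,v_j)$ to $(\Psi,1-\Psi)$ is at most $C\Delta_w$ for $j=0$, $C(\Delta_b+\Delta_h)$ for $j=2$, and $C(\Delta_b+\Delta_\pi)$ for $j=3$. Also, $\tau$ and $\tau'$ are within $C\Delta_\pi$ of 1, and each factor of $\lambda$ is within $C\Delta_b$ of $\tau$. With (12), this gives
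$$
|1-t|\le C\Delta_\pi,\quad |t-\lambda|\le C\Delta_b,\quad |S_1|\le C(\Delta_w+\Delta_\pi),\quad |S_2|\le C(\Delta_b+\Delta_h). \tag{15}
$$
Since $\Gamma-H=(1-t)(\Gamma_2-H)+(t-\lambda)(\Gamma_0-H)$, we obtain $|\Gamma-H|\le CR$, and therefore
$$
|S_3|\le C(\Delta_b+\Delta_\pi). \tag{16}
$$
At every law, $1-(1-r)^K\le Kr$ implies
$$
|F-\Phi|\le|1-t|\,|S_2|+|t-\lambda|\,|S_1|+C\,|S_1|\,|S_2|\,|S_3| . \tag{17}
$$
After inserting (15) and (16), every monomial on the right contains one of the three products in $R$. So $|F-\Phi|\le CR$. Since $E\hat\Psi=F(P)$, the bias bound follows.

For weak convergence, condition on the training sample. Each functional in (15) and (16) is a fixed polynomial in a fixed number of means of bounded variables. Evaluating it at $\mathbb P_n$ changes it by $O_p(n^{-1/2})$. By (17) at $\mathbb P_n$ and Lemma 3,
$$
\hat\Psi-\Phi(\mathbb P_n)=O_p\big\{R+n^{-1/2}(\Delta_w+\Delta_\pi+\Delta_b+\Delta_h)+n^{-1}\big\}=o_p(n^{-1/2}).
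$$
The integrand of $\Phi$ converges in $L_2(P)$, in probability, to $\varphi^{\mathrm{eff}}+\Psi$, where $\varphi^{\mathrm{eff}}$ is the efficient influence function of the frontdoor formula (Wen et al., 2023, Theorem 2). Chebyshev's inequality and $|\Phi-\Psi|\le CR$ give
$$
\hat\Psi-\Psi=\mathbb P_n\varphi^{\mathrm{eff}}+o_p(n^{-1/2}).
$$
The central limit theorem completes the proof. ∎
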